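\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\xs}{\xi^\star}
\newcommand{\ty}{\tilde y}
\newcommand{\hs}{\hat s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\mathrm{M}\!\left[#1\right]}

\begin{document}

\title{Cumulative Step-size Adaptation on Moving Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Cumulative step-size adaptation (CSA) sets the step-size of an evolution strategy from the length of a fading sum of its past steps. This article studies CSA on sphere functions whose optimum drifts at constant velocity, performs a Gaussian random walk, or does both. For the two pure motions, Arnold and Beyer predicted the distance at which the strategy follows the optimum, assuming a stationary regime and neglecting fluctuations. That the strategy keeps up at all had not been proved. In dimension $n$, for cumulation parameters $1/n\ll c\ll1$, we prove that it does so from every initial state and for every damping. We obtain the limiting distance and step-size for the combined motion. We also prove that, in this limit, no step-size rule follows a random walk more closely, even a rule that is told where the optimum is. With a drift, CSA is within a factor $\sqrt{32/27}<1.09$ of any such rule. The main tool is a corrected step-size, derived from the behaviour of CSA on linear functions.
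\end{abstract}

\keywords{CSA, cumulative path, evolution strategies, dynamic optimization, tracking, drift conditions}

\section{Introduction}

An evolution strategy (ES) minimizes a function on $\R^n$ by drawing $\lambda$ children
\[
X+\sigma\,\NN(0,I_n)
\]
around a parent $X$, and moving the parent to a weighted mean of the best ones. The standard way to choose the step-size $\sigma$ is cumulative step-size adaptation (CSA) \cite{ostermeier,cma}, which enlarges $\sigma$ when recent steps point the same way and reduces it when they cancel. When the optimum moves during the run, the aim is to stay close to it. The step-size must then settle at a positive value that suits a motion unknown to the algorithm.

Arnold and Beyer analysed this situation for a sphere function whose centre moves randomly \cite{ab02} or along a line \cite{ab06}. They derived scaling laws for the distance to the centre, and concluded that CSA finds the best step-size for the first motion but not for the second. Their derivations assume that a stationary regime exists and replace random quantities by their means. They are supported by simulations.

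The rigorous analyses of CSA that we know concern fixed objectives. Chotard, Auger and Hansen \cite{cah12} computed the rate at which the step-size diverges on linear functions. With a linear constraint, they proved stability of the underlying Markov chain when there is no cumulation \cite{cah15}. Also without cumulation, Tour\'e, Auger and Hansen \cite{tah} proved log-linear behaviour on scaling-invariant functions, with a rate whose sign is found numerically. Gissler \cite{gissler} determined this sign on quadratic functions for a large damping and a small learning rate, and treated convergence to local minima. Tracking has been proved for evolutionary algorithms with fixed mutation rates on finite search spaces \cite{droste,klw}. To our knowledge it has remained open whether the CSA-ES keeps a bounded mean distance to a moving optimum, and whether the laws of Arnold and Beyer hold for the algorithm itself.

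In this paper we answer both questions in large dimension. The optimum moves by $vu+\delta\,\NN(0,I_n)$ per iteration, where $u$ is a unit vector. We prove that the distance and the step-size concentrate in the long run around
\begin{equation}\label{eq:main}
R^*=\frac nm\sqrt{\delta^2+\frac{2v^2}{m^2}}
\qquad\text{and}\qquad
\sigma^*=\sqrt{\mu_w}\,\sqrt{\delta^2+\frac{2v^2}{m^2}}\enspace,
\end{equation}
where $m$ and $\mu_w$ depend only on the selection scheme. The cases $v=0$ and $\delta=0$ are the settings of \cite{ab02} and \cite{ab06}, and the credit for predicting the answer in these cases belongs to those papers. Our contributions are the proof, the law for the combined motion, and a lower bound valid for every step-size rule.

The approach comes from \cite{cah12}. On a linear function the selected steps are independent and biased along the gradient only, so the effect of the cumulative path on the step-size can be summed exactly. We subtract from $\ln\sigma$ the fluctuations that this computation accounts for. On a moving sphere, one new term remains, caused by the turning of the gradient. It can be estimated even far from equilibrium, which is what a stability proof needs.

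Section~\ref{sec:alg} defines the algorithm and describes its selected step. Section~\ref{sec:step} studies the step-size change. Section~\ref{sec:track} proves stability and Eq.~\eqref{eq:main}. Section~\ref{sec:lower} compares CSA with arbitrary step-size rules, and Section~\ref{sec:summary} sums up.

\paragraph*{Notations}
The iteration index is $t$, and $\E_t$ is the expectation given the past up to the start of iteration $t$. In one-step computations we drop the index $t$, mark values at time $t+1$ with a prime, and write $\Delta Y=Y'-Y$. The $i^{\rm th}$ smallest of $\lambda$ independent standard normal variables is $\NN_{i:\lambda}$. For a unit vector $e$, $\Pi_e$ is the orthogonal projection onto $e^\perp$. For $z\ne0$ we have
\begin{equation}\label{eq:norm}
\|z\|-\ip ze\;\ge\;\frac{\|\Pi_ez\|^2}{2\|z\|}\enspace.
\end{equation}

\section{The $(\mu/\mu_w,\lambda)$-CSA-ES}\label{sec:alg}

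Let $v,\delta\ge0$, not both zero. The target moves according to
\[
O_{t+1}=O_t+vu+\delta N_t\enspace,
\]
with $N_t\sim\NN(0,I_n)$. The objective at time $t$ is any strictly increasing function of $\|x-O_t\|$.

Let $\lambda\ge2$, and let $w_1\ge\dots\ge w_\lambda\ge0$ be weights with sum one and $w_1>w_\lambda$. We set
\[
\mu_w=\Big(\sum_iw_i^2\Big)^{-1},\qquad
m=-\sqrt{\mu_w}\sum_iw_i\,\E(\NN_{i:\lambda})>0\enspace.
\]
The $(1,\lambda)$-ES is the case $w_1=1$. The $(\mu/\mu,\lambda)$-ES has $\mu$ weights equal to $1/\mu$.

The children of the parent $X_t$ are $X_t+\sigma_t\xi_{t,i}$, for $1\le i\le\lambda$. All the $\xi_{t,i}$ and $N_t$ are independent standard normal vectors. With $\xi_{t,i:\lambda}$ the step of the $i^{\rm th}$ best child, the selected step is $\xs_t=\sqrt{\mu_w}\sum_iw_i\xi_{t,i:\lambda}$. The parent, the cumulative path and the step-size are updated by
\begin{align}
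X_{t+1}&=X_t+\sigma_t\xs_t/\sqrt{\mu_w}\enspace,\label{eq:X}\\
p_{t+1}&=a\,p_t+b\,\xs_t\enspace,\qquad a=1-c,\quad b=\sqrt{c(2-c)}\enspace,\label{eq:p}\\
\sigma_{t+1}&=\sigma_t\exp\Big(\frac c{2d}\big(L_{t+1}-1\big)\Big)\enspace,\qquad L_t=\|p_t\|^2/n\enspace.\label{eq:sigma}
\end{align}
Here $c\in(0,1]$ is the cumulation parameter and $d>0$ is the damping. Note that $a^2+b^2=1$ and $c\le b^2\le2c$. Eq.~\eqref{eq:sigma} is the squared-length rule of \cite{ab02,cah12}. The initial state is deterministic and arbitrary, with $\sigma_0>0$.

Let $D_t=O_t-X_t$, $R_t=\|D_t\|$ and $e_t=D_t/R_t$. Then $(D_t,\sigma_t,p_t)_{t\ge0}$ is a Markov chain. We use the normalized quantities
\[
r=\frac{mR}n,\quad h=\frac{m\ip Du}n,\quad y=\frac\sigma{\sqrt{\mu_w}},\quad s=\frac yr,\quad \nu=\frac vm,\quad \tau=\frac{m^2}n\enspace.
\]
In these terms $y/R=ms/n$, and Eq.~\eqref{eq:main} reads $r=y=r^*$, where $r^*=\sqrt{\delta^2+2\nu^2}$. One iteration gives
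\[
D'=D+\zeta+vu\enspace,\qquad\zeta=\delta N-y\,\xs\enspace,
\]
and we write $\ell^2=y^2+\delta^2$.

Throughout, $\lambda$, the weights, $d$, $v$ and $\delta$ are fixed. By scale invariance, a common factor in $v$ and $\delta$ is immaterial. The small parameter is
\[
\eta=\sqrt c+1/\sqrt{cn}\;\ge\;n^{-1/4}\enspace.
\]
Thus $\eta\to0$ means $1/n\ll c\ll1$, which includes the usual choice $c=1/\sqrt n$. In Sections~\ref{sec:step} and~\ref{sec:track} all statements are for $\eta$ small enough, and $o(\cdot)$ refers to $\eta\to0$. Constants $C$, and the bounds $O(\cdot)$ and $o(\cdot)$, may depend on quantities declared fixed. They are uniform in $n$, $c$ and the state.

For a random variable $Y$ we write $Y=\OO(\beta)$ if $\E_t\exp(|Y|/(C\beta))\le C$ for some constant $C$. By convexity such bounds can be added. If $Y=\OO(\beta)$ and $\beta=o(1)$, Taylor's formula gives, for fixed $\theta\in\R$ and $k\ge1$,
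\begin{equation}\label{eq:taylor}
\E_te^{\theta Y}=1+\theta\,\E_tY+O(\beta^2)\enspace,\qquad
\E_t|e^{\theta Y}-1|^k=O(\beta^k)\enspace.
\end{equation}

\paragraph{Preliminary results on the moving sphere.}
On the linear function $x\mapsto-\ip xe$ the selected step has mean $me$. The first lemma bounds the effect of replacing this function by the sphere. It holds for any value of $\sigma$.

\begin{lemma}\label{lem:step}
(i) For measurable $\phi\ge0$, $\E_t\phi(\xs)\le\lambda!\,\E\phi(\NN(0,I_n))$. Consequently $\E_t\phi(\zeta)\le\lambda!\,\E\phi(\NN(0,\ell^2I_n))$.

(ii) $\E_t\xs=\bar m\,e$, where $|\bar m|\le m$ and $m-\bar m\le Cs/\sqrt n$.

(iii) $\big|\E_t\|\xs\|^2-n\big|\le C(1+s)$.
\end{lemma}

\begin{proof}
For each fixed permutation $\iota$, the vector $\sqrt{\mu_w}\sum_iw_i\xi_{\iota(i)}$ is standard normal. The selected step is one of these $\lambda!$ vectors, which gives (i).

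The law of $\xs$ is invariant under the orthogonal maps that fix $e$, so its mean is a multiple of $e$. Let $z_i=\ip{\xi_i}e$. The largest and smallest values of $\sqrt{\mu_w}\sum_iw_iz_{\iota(i)}$ over $\iota$ have means $m$ and $-m$, so $|\bar m|\le m$. Put $\kappa=\sigma/(2R)=O(s/n)$ and $\epsilon_i=\kappa(\|\xi_i\|^2-n)$. The children are ranked by decreasing $z_i-\epsilon_i$. Their ranking therefore maximizes $\sum_iw_iz_{\iota(i)}$ up to an error of $2\max_i|\epsilon_i|$, whose mean is $O(\kappa\sqrt n)$. This proves (ii).

For (iii), note first that $\E_t\ip\xs e^2\le\lambda!$ by (i). The vectors $\Pi_e\xi_i$ are independent of the $z_i$. Let $Q_\iota$ be the conditional probability of the ranking $\iota$ given these vectors, and let
\[
A_\iota=\mu_w\Big\|\sum_iw_i\Pi_e\xi_{\iota(i)}\Big\|^2-(n-1)\enspace,\qquad
B=\sum_i\Big|\|\Pi_e\xi_i\|^2-(n-1)\Big|\enspace.
\]
Both have second moment $O(n)$, and $A_\iota$ is centred. Hence
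\[
\E_t\|\Pi_e\xs\|^2-(n-1)=\sum_\iota\E_t\big(A_\iota\,(Q_\iota-1/\lambda!)\big)\enspace.
\]
The ranking by decreasing $z_i-\kappa z_i^2$ is uniform and independent of the $\Pi_e\xi_i$. It differs from the true ranking only if $|z_i-z_j|\,|1-\kappa(z_i+z_j)|\le\kappa B$ for some $i\ne j$. That requires $\kappa|z_i+z_j|\ge1/2$ or $|z_i-z_j|\le2\kappa B$. So $|Q_\iota-1/\lambda!|\le C\kappa(1+B)$, and by the Cauchy--Schwarz inequality the sum is $O(\kappa n)=O(s)$.
\qed\end{proof}

By (i), Gaussian tail bounds carry over to $\xs$ and $\zeta$. In particular $\ip\xs z=\OO(\|z\|)$ for any vector $z$ known at time $t$. Also $\|\xs\|^2-n$ and $\|\Pi_e\xs\|^2-n$ are $\OO(\sqrt n)$.

\begin{lemma}\label{lem:dist}
We have $\Delta(r^2)=\OO(\tau(1+r^2+y^2))$, $\Delta h=\OO(\tau(1+y))$, and
\begin{align*}
\E_t\Delta(r^2)&=\tau\,(2\nu h-2ry+y^2+\delta^2)+O\big(\tau(1+y^2)/\sqrt n\big)\enspace,\\
\E_t\Delta h&=\tau\,(\nu-sh)+O\big(\tau ys/\sqrt n\big)\enspace.
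\end{align*}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:step}(i) and (ii) to
\[
\Delta(r^2)=2\tau\nu h+\frac{2mr}n\ip\zeta e+\frac\tau n\|\zeta+vu\|^2\enspace,\qquad
\Delta h=\tau\nu+\frac mn\ip\zeta u\enspace.
\]
Replacing $\bar m$ by $m$ in the first mean costs $O(\tau rys/\sqrt n)$, and $rys=y^2$.
\qed\end{proof}

\section{Step-size change of the CSA-ES}\label{sec:step}

The change of $\ln\sigma$ depends on the past through the path. To remove this dependence we define the corrected log step-size
\begin{equation}\label{eq:S}
S=\ln y+\frac{a^2}{2d(2-c)}\,(L-1)+\frac{am}{dnb}\,\ip pe\enspace,\qquad \ty=\exp(S)\enspace.
\end{equation}
The last term of $S$ is $O(\eta\sqrt L)$. So in every state
\begin{equation}\label{eq:close}
|S-\ln y|\le\frac{|L-1|}{2d}+C\eta\sqrt L\enspace,\qquad y\le C\ty\enspace.
\end{equation}

\begin{lemma}\label{lem:identity}
$\Delta S=T_1+T_2+T_3+T_4$, where
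\begin{align*}
T_1&=\frac{ca}{dnb}\ip p{\xs-me}\enspace,&T_2&=\frac c{2dn}\big(\|\xs\|^2-n\big)\enspace,\\
T_3&=\frac{am}{dn}\ip\xs e\enspace,&T_4&=\frac{am}{dnb}\ip{p'}{e'-e}\enspace.
\end{align*}
\end{lemma}

\begin{proof}
Since $1/(2-c)=c/b^2$, the first two terms of $S$ change by
\[
\frac c{2dn}\Big(\frac{\|p'\|^2-a^2\|p\|^2}{b^2}-n\Big)=\frac{ca}{dnb}\ip p\xs+T_2\enspace.
\]
For the third term, $\ip{p'}{e'}-\ip pe=-c\ip pe+b\ip\xs e+\ip{p'}{e'-e}$.
\qed\end{proof}

On a linear function the descent direction $e$ is constant, so $T_4=0$, and $T_1$ is centred. For the $(1,\lambda)$-ES the mean of $\Delta S$ is then, whatever the path,
\[
\frac1{2dn}\Big(2(1-c)\,\E(\NN_{1:\lambda})^2+c\,\big(\E(\NN_{1:\lambda}^2)-1\big)\Big)\enspace.
\]
This is the divergence rate of \cite[Theorem 3]{cah12}. In other words, the correction in Eq.~\eqref{eq:S} solves the Poisson equation of the path on a linear function. Corrections of this kind are a classical tool of stochastic approximation \cite{bmp}.

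To treat $T_4$ we need a measure of how much one iteration can alter the geometry. Let $P(z)=\|z\|+\ip zu$ and
\[
q=r+h=\frac mnP(D)\enspace.
\]
This vanishes only when the parent lies on the half-line $O+\R_+u$. As $\zeta$ has a density, $q_t>0$ almost surely for $t\ge1$. Until Theorem~\ref{th:stable} we consider only states with $q>0$. We set
\[
G=\frac{\ell^2}{rq}+\frac\nu r\enspace,\qquad\gamma=\min\big(1,\tau(1+G)\big)\enspace,\qquad\hs=s\,\mathbf 1_{\{\gamma<1\}}\enspace.
\]
With $x=n\ell^2/(R\,P(D))$, and using $q\le2r$, we have
\begin{equation}\label{eq:x}
\tau G=x+\frac vR\enspace,\qquad\frac{n\ell^2}{R^2}\le2x\enspace,\qquad s^2\le2G\enspace,\qquad\tau(1+\hs)\le C\gamma\enspace.
\end{equation}

\begin{proposition}\label{pr:S}
In every state, $|\Delta S|\le C\eta\,(1+L+\|\xs\|^2/n)$. If $L\le2$, then
\[
\Delta S=\OO(\eta\sqrt\gamma)\qquad\text{and}\qquad\E_t\Delta S=\frac\tau d\,(1-\hs)+O(\eta\gamma)\enspace.
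\]
\end{proposition}

\begin{proof}
The first claim follows from Lemma~\ref{lem:identity}, with $\|e'-e\|\le2$ and $\|p'\|\le\|p\|+\|\xs\|$.

Let $L\le2$. Then $T_1=\OO(\sqrt{c/n})$, $T_2=\OO(c/\sqrt n)$ and $T_3=\OO(1/n)$. All three are $\OO(\eta\sqrt\gamma)$, because $\gamma\ge\tau$. Put $z=\zeta+vu$ and
\[
B=1+\frac{\|\xs\|}{\sqrt n}+\frac{\|\zeta\|}{\ell\sqrt n}\enspace.
\]
Then $B^2=\OO(1)$ and $\|p'\|\le2\sqrt n\,B$. If $\gamma<1$, Eq.~\eqref{eq:x} gives $\|z\|/R\le2\sqrt\gamma\,B$. For any value of $\gamma$ it follows that
\[
\|e'-e\|\le2\min(1,\|z\|/R)\le4\sqrt\gamma\,B\enspace.
\]
Hence $T_4=\OO(\sqrt\gamma/(b\sqrt n))=\OO(\eta\sqrt\gamma)$. This proves the bound on $\Delta S$. It also proves the formula for the mean when $\gamma=1$.

Now let $\gamma<1$. By Lemma~\ref{lem:step},
\[
\E_tT_1=O\Big(\frac{\sqrt c\,s}n\Big),\quad
\E_tT_2=O\Big(\frac{c(1+s)}n\Big),\quad
\E_tT_3=\frac\tau d+O\Big(\frac{c+s/\sqrt n}n\Big).
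\]
The three errors are $O(\eta\gamma)$ by Eq.~\eqref{eq:x}. For $T_4$ we use
\[
\big\|e'-e-\Pi_ez/R\big\|\le C\|z\|^2/R^2\enspace,
\]
which is Taylor's formula for $\|z\|\le R/2$ and is trivial otherwise. The remainder contributes at most $C\gamma\,\E_t(B^3)/(b\sqrt n)=O(\eta\gamma)$ to $\E_tT_4$. Since $\Pi_e\xs$ and $N$ are centred, and $N$ is independent of $\xs$,
\[
\E_t\ip{p'}{\Pi_ez}=av\ip p{\Pi_eu}-by\,\E_t\|\Pi_e\xs\|^2\enspace.
\]
The first term contributes $O(v/(Rb\sqrt n))=O(\eta\gamma)$. The second contributes
\[
-\frac{am}{dn}\cdot\frac{ms}n\,\big(n+O(\sqrt n)\big)=-\frac{\tau s}d+O(\eta\gamma)\enspace.
\]
\qed\end{proof}

The drift of $S$ is thus the rate on linear functions, about $\tau/d$, less a term proportional to $s$. It agrees with the approximate analysis of the static sphere in \cite{ab04}. By Eq.~\eqref{eq:close}, $S$ is close to $\ln y$ when $L$ is close to one. The next lemma shows that selection is too weak to move $L$ away from one.

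\begin{lemma}\label{lem:path}
Fix $\epsilon\in(0,1]$. Let $\kappa=\epsilon/128$, $\omega=\kappa\epsilon/72$ and $H=\exp(\kappa n(|L-1|-\epsilon/2))$. In every state
\begin{equation}\label{eq:H}
\E_tH'\le e^{-\omega cn(1+L)}H+e^{-\omega n}\enspace.
\end{equation}
If $|L-1|>\epsilon$, then $H\ge e^{\omega n(1+L)}$. Moreover, $\limsup_t\Pr(|L_t-1|>\epsilon)\le2e^{-\omega n}$.
\end{lemma}

\begin{proof}
For a standard normal vector $\xi$ and $|\theta|\le1/4$,
\begin{align*}
\E\exp\big(\theta(\|ap+b\xi\|^2-n)\big)
&=(1-2\theta b^2)^{-n/2}\exp\Big(\frac{\theta a^2nL}{1-2\theta b^2}-\theta n\Big)\\
&\le\exp\Big(n\big(\theta a^2(L-1)+4\theta^2b^2(1+L)\big)\Big)\enspace.
\end{align*}
Let $z=|L-1|$, so that $1+L\le2+z$. We take $\theta=\pm\kappa$ and apply Lemma~\ref{lem:step}(i):
\[
\E_te^{\kappa nz'}\le2\,\lambda!\,\exp\Big(\kappa n\Big(z-\frac{b^2}2\Big(z-\frac\epsilon8\Big)\Big)\Big)\enspace.
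\]
If $z\le\epsilon/4$, this gives $\E_tH'\le2\,\lambda!\,e^{-\kappa\epsilon n/4}$. If $z>\epsilon/4$, it gives $\E_tH'\le2\,\lambda!\,e^{-\kappa cnz/4}H$, and in that case $z\ge\epsilon(1+L)/9$. Eq.~\eqref{eq:H} follows because $cn$ is large.

If $z>\epsilon$, then $H\ge e^{\kappa nz/2}$ and $z\ge\epsilon(1+L)/3$. Finally, Eq.~\eqref{eq:H} implies $\E_tH'\le H/2+e^{-\omega n}$, and the last claim follows from Markov's inequality.
\qed\end{proof}

\section{Tracking distance of the CSA-ES}\label{sec:track}

Lemma~\ref{lem:dist} and Proposition~\ref{pr:S} suggest that, on the time scale $\tau t$, the algorithm follows the system
\begin{equation}\label{eq:ode}
\dot r=\frac{\nu h}r-y+\frac{y^2+\delta^2}{2r}\enspace,\qquad
\dot h=\nu-\frac{yh}r\enspace,\qquad
\dot y=\frac yd\Big(1-\frac yr\Big)\enspace,
\end{equation}
whose equilibrium is $(r,h,y)=(r^*,\nu,r^*)$. Such an approximation holds only for bounded times and on compact sets. As we let $t\to\infty$ first, we must show that the chain returns quickly from any excursion.

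\subsection{Study of the Markov chain}

We establish a geometric drift condition in the sense of \cite{mt}. The Lyapunov function has to be large when the parent is unusually close to the target, since the step-size shrinks there. Negative powers of $r$ are unsuitable, because a drifting target may run into the parent. The quantity $q$, on the other hand, is increased both by the drift and by isotropic noise.

\begin{lemma}\label{lem:q}
For fixed $\theta\ge1$, in every state, $\E_t(q/q')^\theta\le C$ and
\[
\E_t(q/q')^\theta\le\exp\Big(\theta\Big(\tau\hs-\frac{\gamma-\tau}{64}\Big)+o(\gamma)\Big)\enspace.
\]
\end{lemma}

\begin{proof}
The derivative of $\alpha\mapsto\ln P(z+\alpha u)$ is $1/\|z+\alpha u\|\ge1/(\|z\|+\alpha)$. Integrating over $[0,v]$ gives the first of the inequalities
\begin{equation}\label{eq:qq}
\frac{q'}q\ge\frac{P(D+\zeta)}{P(D)}\Big(1+\frac v{\|D+\zeta\|}\Big),\qquad
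\frac{P(D+\zeta)}{P(D)}\ge1+Z+\frac{\|\Pi_e\zeta\|^2}{2P(D)\|D+\zeta\|},
\end{equation}
where $Z=\ip\zeta{e+u}/P(D)$. The second is Eq.~\eqref{eq:norm}. Since $\|e+u\|^2=2P(D)/R$, Lemma~\ref{lem:step}(i) bounds the law of $Z$ by $\lambda!$ times $\NN(0,2x/n)$.

We start with the uniform bound. If $|Z|\le1/2$, then $q/q'\le2$. In all cases, Eq.~\eqref{eq:norm} with the unit vector $-u$ gives
\begin{equation}\label{eq:qcrude}
\frac1{P(D')}\le\frac1{P(D+\zeta)}\le\frac{2(R+\|\zeta\|)}{\|\Pi_u(D+\zeta)\|^2}\enspace.
\end{equation}
For Gaussian $\zeta$, the denominator is $\ell^2$ times a noncentral chi-squared variable with $n-1$ degrees of freedom, which is stochastically larger than a central one. By Lemma~\ref{lem:step}(i), every fixed moment norm of $q/q'$ is therefore at most
\[
C\,P(D)\,\frac{R+\ell\sqrt n}{n\ell^2}\le C\,\frac{1+\sqrt{2x}}x\le C(1+1/x)\enspace.
\]
As $|Z|>1/2$ has probability at most $Ce^{-n/(16x)}$, the Cauchy--Schwarz inequality gives
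\[
\E_t(q/q')^\theta\le2^\theta+Ce^{-n/(32x)}(1+1/x)^\theta\le C\enspace.
\]

Next, let $A$ be the event that $\|\Pi_e\zeta\|^2\ge n\ell^2/2$, $\|\zeta\|\le2\ell\sqrt n$ and $|Z|\le\sqrt x/32$. Its complement has probability at most $Ce^{-n/C}$. By the uniform bound with exponent $2\theta$, it contributes $o(\tau)$ to $\E_t(q/q')^\theta$. On $A$ we have $\|D+\zeta\|\le R(1+3\sqrt x)$, so
\[
\frac{P(D+\zeta)}{P(D)}\ge1+Z+\frac{\min(x,\sqrt x)}{16}\enspace.
\]

If $x>1$, then $\gamma=1$ and $\ln(q'/q)\ge\ln(33/32)\ge1/64$ on $A$, which suffices. If $x\le1$, we use Eq.~\eqref{eq:qq} and $\ln(1+\alpha)\ge\alpha-\alpha^2$ for $\alpha\ge-1/2$. On $A$ they give
\[
\ln\frac{q'}q\ge Z+\frac x{32}+\ln\Big(1+\frac v{4R}\Big)\ge Z+\frac{\min(1,\tau G)}{64}\ge Z+\frac{\gamma-\tau}{64}\enspace.
\]
Here $Z=\OO(\sqrt{\gamma/n})$ and $\E_tZ=-y\bar m/R\ge-\tau s$. By Eq.~\eqref{eq:taylor}, $\E_te^{-\theta Z}\le1+\theta\tau s+o(\gamma)$. When $\gamma=1$ we may replace $s$ by $\hs=0$, because $\tau s\le\sqrt{2\tau x}=o(1)$.
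\qed\end{proof}

We now define the Lyapunov function. Let $J=16(1+d)(1+1/d)$, $K=\max(1,4dJ(2\nu+\delta^2))$, and
\begin{equation}\label{eq:U}
W=K^2+r^2+\frac d2\,\ty^2\enspace,\qquad U=\frac{W^J}{\ty\,q}\enspace.
\end{equation}
Since $W\ge1$, $\ty\le C\sqrt W$ and $q\le2r\le2\sqrt W$, we have
\begin{equation}\label{eq:proper}
r+1/r+1/q+\ty+1/\ty\le C\,U\enspace.
\end{equation}
Each factor of $U$ handles one kind of excursion. The factor $W$ decreases when the distance or the step-size is large, unless $s$ is small. When $s$ is small the objective looks linear, and $1/\ty$ decreases. When $G$ is large, $1/q$ decreases.

\begin{lemma}\label{lem:U}
Let $\epsilon_0=\min(1,d/2)$. There is a constant $M_0$ such that the following holds for every fixed $\theta\ge1$.

(i) If $|L-1|\le\epsilon_0$, then $\E_t(U'/U)^\theta\le e^{C\tau}$. If in addition $U>M_0$, then $\E_t(U'/U)^\theta\le e^{-\theta\tau/(4d)}$.

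(ii) In every state, $\E_t(U'/U)^\theta\le e^{C(1+L)}$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:close}, $1+r^2+y^2\le CW$. So $\Delta(r^2)/W=\OO(\tau)$ in every state. Also
\[
Y:=\frac{W'}W-1=\frac{\Delta(r^2)}W+\frac{d\,\ty^2}{2W}\big(e^{2\Delta S}-1\big)\enspace,\qquad\frac{d\,\ty^2}{2W}\le1\enspace.
\]
Claim (ii) follows from H\"older's inequality, Lemma~\ref{lem:step}(i), and the first claims of Proposition~\ref{pr:S} and Lemma~\ref{lem:q}.

Let $|L-1|\le\epsilon_0$. By Eq.~\eqref{eq:close}, $\rho=\ty^2/y^2$ lies in $[1/2,2]$. By Proposition~\ref{pr:S} and Eq.~\eqref{eq:taylor}, $\E_t|Y|^k=o(\gamma)$ for every fixed $k\ge2$. If $\gamma=1$, then $\E_tY=o(1)$. If $\gamma<1$, then Lemma~\ref{lem:dist} and Proposition~\ref{pr:S} give $\E_tY=\tau B/W+o(\gamma)$, with
\[
B=2\nu h+\delta^2-r^2s\,\big(2-(1+\rho)s+\rho s^2\big)\enspace.
\]
The last bracket is at least $(1+s^2)/8$. Indeed it is affine in $\rho$, and for $\rho=1/2$ and $\rho=2$ the difference is a quadratic in $s$ with negative discriminant. As $W-K^2\le(1+d)(r^2+y^2)$, we obtain
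\begin{equation}\label{eq:B}
\frac{JB}W\le\frac{J(2\nu+\delta^2)}K-\frac{Js}{8(1+d)}\Big(1-\frac{K^2}W\Big)
\le\frac1{4d}-\Big(1+\frac1d\Big)s\,\mathbf 1_{\{W\ge2K^2\}}\enspace.
\end{equation}
For $k\ge2$ we have $(1+Y)^k\le1+kY+C(Y^2+|Y|^k)$. Therefore, for any value of $\gamma$,
\[
\E_t(W'/W)^{J\theta}\le\exp\Big(\theta\tau\Big(\frac1{4d}-\Big(1+\frac1d\Big)\hs\,\mathbf 1_{\{W\ge2K^2\}}\Big)+o(\gamma)\Big)\enspace.
\]
Proposition~\ref{pr:S} and Eq.~\eqref{eq:taylor} also give
\[
\E_t(\ty/\ty')^\theta\le\exp\big(-\theta\tau(1-\hs)/d+o(\gamma)\big)\enspace.
\]

We apply these two bounds and Lemma~\ref{lem:q} with exponent $3\theta$, and combine them by H\"older's inequality. Put $\hat G=(\gamma-\tau)/\tau$, which equals $G$ when $\gamma<1$. The error $o(\gamma)$ is at most $\theta\tau(1/(4d)+\hat G/128)$. Hence $\E_t(U'/U)^\theta\le e^{\theta\tau\Lambda}$, where
\begin{equation}\label{eq:Lambda}
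\Lambda=-\frac1{2d}+\Big(1+\frac1d\Big)\hs\,\mathbf 1_{\{W<2K^2\}}-\frac{\hat G}{128}\enspace.
\end{equation}
Since $\hs^2\le2\hat G$, we always have $\Lambda\le C$.

Suppose that $\Lambda>-1/(4d)$. Then $W<2K^2$, $\hs>1/(4+4d)$ and $\hat G<128(1+1/d)\hs$. It follows that $\gamma<1$ and $G\le C$. As $G\ge\nu/r+\delta^2/(2r^2)$, the distance $r$ is bounded below by a positive constant. So are $y=sr$ and $q\ge ys/G$. Thus $U$ is at most a constant $M_0$, which does not depend on $\theta$.
\qed\end{proof}

Together, Lemmas~\ref{lem:path} and~\ref{lem:U} show that the CSA-ES does not lose the target.

\begin{theorem}\label{th:stable}
For every $k\ge1$ there are $\eta_0>0$ and $C$ such that, for $\eta\le\eta_0$ and every initial state,
\[
\limsup_{t\to\infty}\;\E\Big(\big(U_t+r_t+1/r_t+y_t+1/y_t\big)^k\Big)\le C\enspace.
\]
\end{theorem}

\begin{proof}
Take $H$ from Lemma~\ref{lem:path} with $\epsilon=\epsilon_0$, and let $V=U^k\sqrt{1+H}$. We claim that in every state
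\begin{equation}\label{eq:drift}
\E_tV'\le e^{-k\tau/(8d)}\,V+C\tau\enspace.
\end{equation}
We start from $(\E_tV')^2\le\E_t(U'^{\,2k})\,\E_t(1+H')$ and distinguish three cases.

If $|L-1|\le\epsilon_0/2$, then $H\le1$ and $\E_t(1+H')\le(1+H)(1+o(\tau))$. When $U>M_0$, Lemma~\ref{lem:U}(i) gives $\E_tV'\le e^{-k\tau/(8d)}V$. When $U\le M_0$, it gives $\E_tV'\le e^{C\tau}V$, and here $V\le C$.

If $\epsilon_0/2<|L-1|\le\epsilon_0$, then $H>1$, and Eq.~\eqref{eq:H} gives $\E_t(1+H')\le\frac23(1+H)$. With Lemma~\ref{lem:U}(i), $\E_tV'\le0.9\,V$.

If $|L-1|>\epsilon_0$, then Lemma~\ref{lem:path} gives $\E_t(1+H')\le3e^{-\omega cn(1+L)}H$. As $cn$ is large, Lemma~\ref{lem:U}(ii) yields $\E_tV'\le V/2$.

This proves Eq.~\eqref{eq:drift}. If $q_0>0$, it follows that $\limsup_t\E V_t\le C$. If $q_0=0$, we start from $t=1$ instead. This is legitimate because $\E V_1<\infty$, by Eq.~\eqref{eq:qcrude}, Lemma~\ref{lem:step}(i) and H\"older's inequality.

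Finally $|S-\ln y|\le C(1+L)$, and $e^{kC(1+L)}=O(\sqrt{1+H})$ by Lemma~\ref{lem:path}. With Eq.~\eqref{eq:proper}, the quantity in the theorem is at most $CV_t$.
\qed\end{proof}

Eq.~\eqref{eq:drift} also bounds the adaptation time. If $q_0>0$ and $|L_0-1|\le\epsilon_0/2$, then $\E V_t$ is bounded after $O(n(1+|\ln U_0|))$ iterations. A badly chosen initial step-size therefore costs only its logarithm, as on a linear function.

\subsection{Study of the limit system}

We consider the system~\eqref{eq:ode} on $\Omega=\{(r,h,y):y>0,\ -r<h\le r\}$. On $\Omega$ we define $U$ by Eq.~\eqref{eq:U} with $\ty=y$. By Eq.~\eqref{eq:proper}, the sets $\{U\le M\}$ are compact.

\begin{lemma}\label{lem:ode}
For $M\ge M_0$ the set $\{U\le M\}$ is forward invariant. The solutions starting in it converge to $(r^*,\nu,r^*)$, uniformly in the starting point.
\end{lemma}

\begin{proof}
Let $g=r^2-h^2$. Along solutions,
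\begin{equation}\label{eq:g}
\dot g=-2sg+y^2+\delta^2\enspace,\qquad
\frac{\dot q}q=\frac\nu r-s+\frac{y^2+\delta^2}{2rq}\ge\frac G2-s\enspace.
\end{equation}
The first equation preserves $g\ge0$. Moreover $\dot W=B$, with $\rho=1$. By Eqs.~\eqref{eq:B} and~\eqref{eq:g}, $\dot U/U$ is at most the expression~\eqref{eq:Lambda} with $\hs=s$ and $\hat G=G$. It is negative where $U>M_0$, which proves invariance.

At the equilibrium, the Jacobian in the variables $(\ln r,h,\ln y)$ is
\[
\begin{pmatrix}-1&\nu/r^{*2}&0\\ \nu&-1&-\nu\\ 1/d&0&-1/d\end{pmatrix}\enspace.
\]
Its characteristic polynomial is $z^3+(2+1/d)z^2+(1-\nu^2/r^{*2}+2/d)z+1/d$. Since $\nu^2/r^{*2}\le1/2$, the Routh--Hurwitz criterion shows that the equilibrium is asymptotically stable. Such an equilibrium attracts compact subsets of its basin uniformly. So it is enough to show that it belongs to the limit set of every solution.

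This limit set is compact and consists of orbits defined for all real times. On it, $r$, $y$ and $s$ lie between positive constants. Integrating the linear equations for $g$ and $h$ from $-\infty$ shows that $g$ is bounded below by a positive constant, and so is $h$ if $\nu>0$. By the Krylov--Bogolyubov theorem, the limit set carries an invariant probability measure. Write $\av{\cdot}$ for the mean under it. The time derivative of any function that is smooth near the limit set has mean zero.

The functions $\ln y$, $y$ and $1/y$ give
\[
\av s=1\enspace,\qquad\av{y^2/r}=\av y\enspace,\qquad\av{1/r}=\av{1/y}=:\alpha\enspace.
\]
Put $\beta=1-\delta^2\alpha^2$. We bound $\beta$ from both sides.

The function $\ln r$ gives
\[
2\nu\,\av{h/r^2}=2-\av{s^2}-\delta^2\av{1/r^2}\le\beta-\av{(s-1)^2}\enspace.
\]
If $\nu>0$, the function $\ln h$ gives $\nu\,\av{1/h}=1$. By Cauchy--Schwarz, $\alpha^2\le\av{h/r^2}\av{1/h}$. Hence
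\begin{equation}\label{eq:lowerbeta}
\beta\ge2\nu^2\alpha^2+\av{(s-1)^2}\enspace,
\end{equation}
and this holds for $\nu=0$ too.

The function $\ln g$ gives $\av{(y^2+\delta^2)/g}=2$. By Cauchy--Schwarz,
\[
1\le\av{y^2/g}\av{g/r^2}\enspace,\qquad\alpha^2\le\av{1/g}\av{g/r^2}\enspace.
\]
Therefore $1+\delta^2\alpha^2\le2\,\av{g/r^2}$, that is, $\av{h^2/r^2}\le\beta/2$. By Jensen's inequality $\av y\ge1/\alpha$, so the function $r$ gives
\[
\frac\beta\alpha\le\av y-\delta^2\alpha=2\nu\,\av{h/r}\le\nu\sqrt{2\beta}\enspace.
\]
Thus $\beta\le2\nu^2\alpha^2$.

Comparing with Eq.~\eqref{eq:lowerbeta}, we find that $s=1$ on the support of the measure. Along an orbit in the support, $y$ and $r=y$ are then constant. Also $\dot h=\nu-h$, whose only bounded solution on $\R$ is $h=\nu$. Then $\dot r=0$ forces $r=r^*$. The support is therefore the equilibrium.
\qed\end{proof}

We can now determine the tracking distance.

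\begin{theorem}\label{th:main}
Let $R^*$ and $\sigma^*$ be given by Eq.~\eqref{eq:main}. For every $k\ge1$ and $\epsilon>0$ there is $\eta_0>0$ such that, for $\eta\le\eta_0$ and every initial state, the CSA-ES satisfies
\[
\limsup_{t\to\infty}\;\E\Big(\Big|\frac{R_t}{R^*}-1\Big|^k+\Big|\frac{\sigma_t}{\sigma^*}-1\Big|^k\Big)\le\epsilon\enspace.
\]
\end{theorem}

\begin{proof}
We use the coordinates $(r^2,h,\ln y)$ on $\Omega$. Let $F$ be the vector field~\eqref{eq:ode} and $\Theta^*$ its equilibrium in these coordinates. Let $\Theta_t=(r_t^2,h_t,S_t)$, so that $U_t=U(\Theta_t)$.

Fix $\beta>0$. By Theorem~\ref{th:stable} there is $M\ge M_0$ such that $\limsup_t\Pr(U_t>M)\le\beta$ for all small $\eta$. By Lemma~\ref{lem:ode} there is a time $T$ after which all solutions from $\{U\le M\}$ are within $\beta$ of $\Theta^*$. Let $I=\lceil T/\tau\rceil$, and let $\epsilon'\in(0,1]$.

On the event $U_t\le M$, follow $\Theta_{t+j}$ for $0\le j\le I$. Stop at the first $j$ for which $U_{t+j}>2M$ or $|L_{t+j}-1|>\epsilon'$. Before stopping, $G$ is bounded, so $\gamma=O(\tau)$. Lemma~\ref{lem:dist}, Proposition~\ref{pr:S} and Eq.~\eqref{eq:close} then give
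\[
\E_{t+j}\Delta\Theta=\tau\big(F(\Theta_{t+j})+O(\epsilon')+o(1)\big)\enspace,\qquad
\E_{t+j}\|\Delta\Theta\|^2=o(\tau)\enspace,
\]
with constants that depend on $M$ but not on $\epsilon'$. Let $\Xi$ be the largest norm of the martingale part of the stopped process. By Doob's inequality, $\E_t\Xi^2=o(1)$.

The field $F$ is bounded and Lipschitz on $\{U\le2M\}$. By Gronwall's lemma, as in the usual fluid limit argument \cite{dn}, $\Theta_{t+j}$ is within $C(\epsilon'+\Xi+o(1))$ of the solution started at $\Theta_t$ and evaluated at time $\tau j$. This holds up to and including the stopping time, with $C$ depending on $M$ and $T$.

That solution stays in $\{U\le M\}$, which is at positive distance from $\{U>2M\}$. Choose $\epsilon'$ so that $2C\epsilon'$ is smaller than this distance and than $\beta$. With probability $1-o(1)$, the process then stays within $\beta$ of the solution and is not stopped by the first condition. By Lemma~\ref{lem:path}, as $t\to\infty$ the second condition occurs with probability at most $2(I+1)e^{-\omega n}=o(1)$. Hence
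\[
\limsup_{t\to\infty}\Pr\big(\|\Theta_t-\Theta^*\|>2\beta\big)\le\beta+o(1)\enspace.
\]

Since $\beta$ is arbitrary, $\Theta_t\to\Theta^*$ in probability when first $t\to\infty$ and then $\eta\to0$. In the same sense $S_t-\ln y_t\to0$, by Eq.~\eqref{eq:close} and Lemma~\ref{lem:path}. So $R_t/R^*=r_t/r^*$ and $\sigma_t/\sigma^*=y_t/r^*$ tend to one in probability. Their moments of order $2k$ are bounded by Theorem~\ref{th:stable}, which gives convergence of the moments of order $k$. None of the bounds depends on the initial state.
\qed\end{proof}

The limit depends neither on the damping nor on how $c$ is chosen in the range $1/n\ll c\ll1$. In particular, the noise of a single step-size change need not be small compared with its mean, which is the criterion examined in \cite[Section 5]{cah12}. It is enough that the noise of $S$, summed over about $n$ iterations, vanishes.

\section{Study of arbitrary step-size rules}\label{sec:lower}

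We now keep the sampling, the selection and Eq.~\eqref{eq:X}, and replace CSA by an arbitrary \emph{step-size rule}. By this we mean any choice of $\sigma_t>0$ made before the children of iteration $t$ and the move $N_t$ are drawn. The rule may use $v$, $u$, $\delta$ and the exact position $O_t$ of the target.

\begin{theorem}\label{th:lower}
For every $\epsilon>0$ there is $n_0$ such that, for $n\ge n_0$, every step-size rule and every initial state,
\[
\limsup_{t\to\infty}\E(R_t)\ge(1-\epsilon)\sqrt{\frac{27}{32}}\;R^*\enspace.
\]
If $v=0$, then $\limsup_t\E(R_t)\ge(1-\epsilon)R^*$.
\end{theorem}

\begin{proof}
We may assume $\epsilon<1$. Let $\alpha=2\nu/r^*$ and $\beta=\delta/r^*$, so that $\alpha^2/2+\beta^2=1$ and $\alpha\nu+\beta\delta=r^*$. We use the potential
\[
\Phi(D)=\alpha\ip Du+\|\Pi_uD\|\enspace.
\]
Write $e=u\cos\vartheta+u_\perp\sin\vartheta$, with $\vartheta\in[0,\pi]$ and $u_\perp$ a unit vector orthogonal to $u$. Put $\phi=\alpha\cos\vartheta+\sin\vartheta$ and $j=\sqrt{\phi^2+\beta^2}\le2$.

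Let $\bar\zeta$ be the component of $\zeta$ orthogonal to $u$ and $u_\perp$. We apply Eq.~\eqref{eq:norm} to $\Pi_u(D+\zeta)$ and $u_\perp$, and then the inequality $A^2/(2B)\ge\kappa A-\kappa^2B/2$. For any $\kappa\ge0$ this gives
\[
\Delta\Phi\ge\alpha v+\ip\zeta{\alpha u+u_\perp}+\kappa\|\bar\zeta\|-\frac{\kappa^2}2\big(R\sin\vartheta+\|\zeta\|\big)\enspace.
\]
Choose $\kappa=mj\sqrt{(1+\epsilon)/n}$. By Lemma~\ref{lem:step}(i), both $\|\bar\zeta\|$ and $\|\zeta\|$ have mean $\ell(\sqrt n+O(1))$. So, for large $n$,
\[
\E_t\Big(\kappa\|\bar\zeta\|-\frac{\kappa^2}2\|\zeta\|\Big)\ge\kappa\ell(\sqrt n-C)\ge mj\ell\ge m\big(|\phi|\,y+\beta\delta\big)\enspace.
\]
By Lemma~\ref{lem:step}(ii), $\E_t\ip\zeta{\alpha u+u_\perp}=-y\bar m\phi\ge-m|\phi|\,y$. The step-size cancels, and we are left with
\begin{equation}\label{eq:Phi}
\E_t\Delta\Phi\ge m\Big(r^*-(1+\epsilon)\,\frac{j^2\sin\vartheta}2\;r\Big)\enspace.
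\end{equation}

Expanding the squares shows that
\[
4-2\sin^2\vartheta-j^2=\beta^2\cos^2\vartheta+2\Big(\cos\vartheta-\frac\alpha2\sin\vartheta\Big)^2\ge0\enspace.
\]
Hence $j^2\sin\vartheta/2\le(2-\sin^2\vartheta)\sin\vartheta\le\sqrt{32/27}$. If $v=0$, then $j^2=1+\sin^2\vartheta$, and $j^2\sin\vartheta/2\le1$.

There is nothing to prove if $\limsup_t\E(R_t)=\infty$. Otherwise $\E|\Phi(D_t)|$ is bounded for large $t$, so the time averages of $\E(\Delta\Phi)$ tend to zero. Averaging Eq.~\eqref{eq:Phi} gives both claims.
\qed\end{proof}

The constant $\sqrt{27/32}$ has a simple meaning. For $\delta=0$ and a constant $y>\nu$, the first two equations of~\eqref{eq:ode} have the stationary distance $r=y^3/(2(y^2-\nu^2))$. Its minimum is $\sqrt{27/32}\,r^*$, attained at $y=\sqrt3\,\nu$, whereas CSA settles at $y=\sqrt2\,\nu$. This agrees with the finding of \cite{ab06} that CSA misses the best step-size under linear motion.

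\section{Summary}\label{sec:conclusion}

We have analysed the CSA-ES with weighted recombination on a sphere function whose optimum drifts and diffuses. Theorem~\ref{th:stable} shows that the strategy keeps up with the optimum from every initial state and for every damping. Theorem~\ref{th:main} shows that the distance concentrates around $(n/m)\sqrt{\delta^2+2v^2/m^2}$. This proves the tracking laws for random and for linear motion, and shows that their squares add when both motions are present.

By Theorem~\ref{th:lower}, CSA is asymptotically the best step-size rule for a randomly moving optimum. With a drift, its mean distance is asymptotically less than $9\%$ above that of any other rule, including rules that know the motion and the position of the target.

The theorems require $c$ to be small and $cn$ to be large, with thresholds that we have not made explicit. They do not cover a fixed $c$ of order one, or $c=c_0/n$ with a small constant $c_0$. These cases, and objectives whose level sets are not spheres, remain open.

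\end{document}
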